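# Tests versus Lookups in Quickly-Decodable Group Testing: A Matching Converse for Watch-List Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gabrys, and Guruswami tuned nonadaptive binary splitting to find $k=n^\theta$ infected persons among $n$ with $(\ln(2)^{-2}+g)\,k\ln n$ tests and $O(g^{-2}k\ln n)$ operations. We determine how far both figures can be lowered by *watch-list decoders*. Such a decoder walks through a fixed tree or acyclic graph, drops a branch upon looking up a negative test, and repeats no test along a person's route. Tests are noiseless, $\theta\in(0,1)$ is fixed, and the measurement matrix is arbitrary.

We show that no watch-list decoder making $kn^{o(1)}$ lookups can lower the scalar $\ln(2)^{-2}$. At every fixed gap $g>0$, the least possible number of lookups is $(c_1^2/g+c_1)\,k\ln n$ with $c_1=(1-\theta)\ln(2)^{-2}$, up to an additive $(1+o(1))k\log_2 n$. So $g^{-2}$ improves to $g^{-1}$ and no further, with a sharp leading constant. For list recovery under an i.i.d. prior, the same order remains necessary in expectation when the decoder may also join lists built from distinct tests.

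## I. Introduction

Nonadaptive group testing (GT) has two costs, tests and decoding time. The first is understood down to the leading scalar [4], [6]. The second is understood up to a constant factor: the splitting scheme of Price–Scarlett [3] and Cheraghchi–Nakos [2] (PCNS) spends $O(k\ln n)$ on each.

Wang, Gabrys, and Guruswami [1] made the scalar of PCNS explicit. They brought it within any gap $g$ of $\ln(2)^{-2}$, the scalar that the COMP decoder attains on random designs [5], and their bound on the decoding time grows as $g^{-2}$. They ask how much lower the scalar can go. One may also ask whether the time has to blow up at all.

We answer both questions for the family of decoders to which grow-and-prune belongs; see Table I. The designer may choose any matrix, including irregular ones and ones whose tests overlap heavily. The binary tree may be replaced by a tree of any shape, or by a graph whose branches merge. None of this lowers the scalar or the leading term of the time.

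**Table I.** Exact recovery. Here $c_1=(1-\theta)\ln(2)^{-2}$, and $o(k\ln n)$ terms are omitted.

| source | number of tests | number of lookups |
|---|---|---|
| PCNS [2], [3] | $O(k\ln n)$ | $O(k\ln n)$ |
| [1, Theorem 1], small $g$ | $(\ln(2)^{-2}+g)k\ln n$ | $O(g^{-2}k\ln n)$ |
| Theorem 1, splitting | $(\ln(2)^{-2}+g)k\ln n$ | $\le(c_1^2/g+c_1)k\ln n+k\log_2n$ |
| Theorem 2, any watch-list decoder | $(\ln(2)^{-2}+g)k\ln n$ | $\ge(c_1^2/g+c_1)k\ln n$ |

The closest earlier converse is due to Mézard and Toninelli [7]. They use the Harris–FKG inequality to obtain the scalar $\ln(2)^{-2}$ for every matrix, by bounding the *expected* number of healthy persons who appear in no negative test. Their bound does not involve time. Nor does it preclude success with high probability, since an expectation can be carried by rare events. We sharpen their inequality by one term per lookup, and we use the time limit to cut the decoding into pieces short enough to concentrate.

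Our treatment of the last false positives borrows the idea of many independent trials from [6] and [8]. In spirit, the result is related to the converses for sequential decoding by Jacobs–Berlekamp [9] and Arıkan [10].

Section II gives the model and the theorems. Section III recounts the lookups of PCNS. Section IV proves the main converse. Section V treats joins.

## II. Problem Statement and Main Results

Let $k=\lceil n^\theta\rceil$, and let the infected set be a uniformly random $k$-subset of $n$ persons. We identify each of the $m$ tests with the set of persons in it. A test is positive exactly when it contains an infected person.

A **watch-list decoder** is a finite directed acyclic graph with a root and with one vertex $o_x$ for each person $x$. Some edges are labeled by tests, and the others are free.

- A vertex is *reached* if some path from the root to it has only positive labels.
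- Person $x$ is *declared* infected if $o_x$ is reached.
- A *lookup* is a labeled edge whose tail is reached.
- Each person $x$ has a fixed *route*, a path from the root to $o_x$ whose labels are distinct tests containing $x$.

Routes guarantee that there are no false negatives. On a tree, distinctness costs nothing, because a label that repeats an earlier one on its path can be erased. We charge only for lookups, and the graph may be arbitrarily large. Our bounds are uniform over matrices and graphs, so they also apply to randomly chosen ones.

We tolerate fewer than $n^\phi$ false positives, where $0\le\phi\le\theta$. Exact recovery is the case $\phi=0$. Put
$$c_1:=\frac{1-\theta}{\ln(2)^2},\qquad c_2:=\frac{\theta-\phi}{\ln(2)^2}.$$
For exact recovery, $c_1+c_2=\ln(2)^{-2}$.

**Theorem 1 (What splitting attains).** Fix $\theta\in(0,1)$, $\phi\in[0,\theta]$, $g>0$, and
$$\tau>\frac{c_1^2}{g}+c_1+\frac{1-\phi}{\ln2}.$$
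For large $n$, there is a measurement matrix that (a) has at most $(c_1+c_2+g)k\ln n$ tests and (b) admits a watch-list decoder which, with probability $1-o(1)$, (c) makes at most $\tau k\ln n$ lookups and (d) produces fewer than $n^\phi$ false positives.

Theorem 1 is a direct recount of the scheme in [1]. Our main result is its converse.

**Theorem 2 (What no watch-list decoder beats).** Fix $\theta\in(0,1)$, $\phi\in[0,\theta]$, and a real number $g$. Suppose that, for infinitely many $n$, some matrix with at most $(c_1+c_2+g)k\ln n$ tests has a watch-list decoder which, with probability bounded away from zero, makes at most $T_0$ lookups and produces fewer than $n^\phi$ false positives.

(a) If $T_0\le kn^{o(1)}$, then $g\ge0$.

(b) If $T_0=\tau k\ln n$ for a constant $\tau$, then $g>0$ and
$$\tau\ge\frac{c_1^2}{g}+c_1.$$

Part (b) can be rewritten as
$$\frac1{c_1+g}+\frac1\tau\le\frac1{c_1}.$$
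So tests and lookups combine like resistors in parallel, and the proof finds them in that form.

Some decoders also join two lists, as in the recursion of Ngo, Porat, and Rudra [11]. To model this, let a **joining decoder** be a circuit of OR gates and two-input AND gates. Its inputs are the test outcomes, and it has one output per person. Each person $x$ must have a *certificate*. This is a tree of gates, rooted at the output of $x$, that includes both inputs of each of its AND gates and one input of each of its OR gates. Its leaves must be distinct tests containing $x$. We charge only for AND gates that *fire*, that is, evaluate to $1$.

**Theorem 3 (Joins do not change the order).** Let $n,k\ge1$, and infect each person independently with probability $1-e^{-k/n}$. Suppose that a joining decoder declares $L$ persons and fires $T$ AND gates, both in expectation. If $0<\varepsilon\le1/24$ and
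$$m\le(1+\varepsilon)\ln(2)^{-2}\,k\,\bigl(\ln(n/L)-1\bigr),$$
then $T\ge m/(16\varepsilon)$.

Theorem 3 is nonasymptotic, so $\varepsilon$ may shrink with $n$.

Neither converse covers decoders that deduce an infection from the innocence of others, such as DD [5] and SPIV [6]. Theorem 2 shows that lowering the scalar in near-linear time requires some step beyond pruning a watch list.

## III. PCNS's Strategy, Recounted

This section proves Theorem 1. We use the scheme of [1] with a separate modulus for each phase. The branching-process viewpoint is from [3] and [1].

### A. The two phases

Label the persons by strings of $\lceil\log_2n\rceil$ bits. Fix $\varepsilon\in(0,1/4)$ and $\eta>0$.

Phase I has one round of $\lceil k/\ln(2-4\varepsilon)\rceil$ tests for each length from $\lceil\log_2k\rceil+1$ to $\lceil\log_2n\rceil$. Every prefix of that length is hashed to one test of the round. The decoder starts with all prefixes of length $\lceil\log_2k\rceil$. It repeatedly extends each listed prefix by one bit in both ways, and keeps the extensions whose tests are positive.

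Phase II has $\lceil(\theta-\phi+\eta)\log_2n\rceil$ rounds of $\lceil k/\ln2\rceil$ tests. Every person is hashed to one test per round. A listed person is dropped at the first negative test.

All hash values are independent and uniform. This is a watch-list decoder whose graph is a tree.

### B. Counting lookups and false positives

Fix the infected set, and call a prefix *innocent* if no infected label begins with it. Put $p:=1-1/(2-4\varepsilon)<1/2$.

By the bounded-differences inequality [13], the following holds with probability $1-o(1)$. The fraction of positive tests is at most $p':=p+k^{-1/3}$ in every round of Phase I, and at most $1/2+k^{-1/3}$ in every round of Phase II. This event depends only on the hash values of infected persons and their prefixes. Condition on those values.

The lookups at and below an innocent prefix are dominated by the total progeny of a branching process that has two children with probability $p'$ and none otherwise. That progeny has mean $1/(1-2p')$ and bounded variance, and disjoint subtrees are independent.

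Each length has at most $k$ prefixes that are not innocent. It also has at most $k$ innocent prefixes whose parent is not innocent. The initial list adds $O(k)$ further subtrees. By Chebyshev's inequality, with probability $1-o(1)$ Phase I makes at most
$$(1+o(1))\Bigl(1+\frac1{1-2p}\Bigr)k\log_2\frac nk=\frac{1+o(1)}{2\varepsilon}\,k\log_2\frac nk$$
lookups.

The expected number of healthy persons who enter Phase II is at most $O(k)\sum_j(2p')^j=O(k)$. In expectation they cause $O(k)$ more lookups, and $O(n^{\phi-\eta})$ of them survive. Markov's inequality controls both counts. Each infected person causes one lookup per round of Phase II.

### C. Section wrap up

Write $y:=-\ln(1-2\varepsilon)$, which ranges over $(0,\ln2)$. Up to $O(\eta)+o(1)$, the scalar of the number of tests is $c_1+c_2+g'$, where
$$g':=\frac{c_1y}{\ln2-y}.$$
To the same precision, and using $1/(1-e^{-y})\le1+1/y$, the scalar of the number of lookups is at most
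$$\frac{c_1\ln2}{1-e^{-y}}+c_2\ln2\le\frac{c_1\ln2}{y}+(c_1+c_2)\ln2=\frac{c_1^2}{g'}+c_1+\frac{1-\phi}{\ln2}.$$
Choose $\varepsilon$ so that $g'$ is slightly below $g$, and take $\eta$ small. By averaging, some fixed hash function succeeds with probability $1-o(1)$. This proves Theorem 1. ∎

## IV. Our Argument to Prove Theorem 2

A lookup cannot prune a group that really contains an infected person. Suppose that a group is looked up $R$ times as often as it is infected. We will see that it passes at least as often as if its test held an extra $1/R$ infected persons on average. A small $R$ therefore wastes tests, while a large $R$ costs time.

Fix $0<\delta<\min(\theta/2,\,1-\theta)$ and let $n\to\infty$ along the given sequence. We use Harris's inequality [12]: on a product space, two increasing events, or two decreasing events, are positively correlated.

### A. Light tests and independent infections

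Call a test *heavy* if it contains more than $(n/k)\ln^2n$ persons. With probability $1-o(1)$, all heavy tests are positive. So we may make their edges free and discard them, and the hypothesis still holds.

Put $D:=\ln^4n$. The remaining tests have total size $O(n\ln^3n)$, so only $O(n/\ln n)$ persons lie in more than $D$ of them. Let $V$ be the set of all other persons. From now on, we consider only persons in $V$, and we intersect every test with $V$.

Infect each person independently with probability $1-e^{-\lambda}$, where
$$\lambda:=(1-\delta)k/n.$$
Such a sample, drawn from all $n$ persons, has at most $k$ members with probability $1-o(1)$. Adding uniformly random persons then completes it to a uniform $k$-set. Completion removes no lookup and no declaration, and it infects any given healthy person with probability $o(1)$. The same is true if we first add an independent sample of rate $o(\lambda)$.

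Hence, under independent infections:

- With probability bounded away from zero, lookups and declarations together number at most $T:=T_0+2k$.
- The probability of at least $2n^\phi$ false positives does not tend to $1$ along any subsequence.

A set $A\subseteq V$ is *hit* if it contains an infected person. Its *load* is $\nu(A):=\lambda|A|$. The *price* of a test $t$ is
$$\ell(t):=-\ln\operatorname{Prob}\{t\text{ is hit}\}=-\ln\bigl(1-e^{-\nu(t)}\bigr).$$
The function $\ln(p)\ln(1-p)$ increases on $(0,1/2]$ and decreases on $[1/2,1)$. Therefore
$$-\ln(1-e^{-v})\le\frac{\ln(2)^2}{v}\qquad\text{for all }v>0.\tag{1}$$

### B. How much does one lookup prune?

**Lemma 4.** Let $\emptyset\ne S\subseteq t$, and let $F$ be an increasing event that occurs whenever $S$ is hit. Put $Q:=\operatorname{Prob}(F)$ and $R:=Q/\nu(S)$. Then
$$-\ln\operatorname{Prob}\{t\text{ is hit}\mid F\}\le\frac{\ln(2)^2}{\nu(t)+(1-Q)/R}.$$

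*Proof.* If $t$ is not hit, then neither is $S$. Conditioning on $S$ not being hit leaves a product measure, so Harris's inequality gives
$$\operatorname{Prob}\{F,\ t\text{ not hit}\}\le e^{-\nu(t)}\operatorname{Prob}\{F\mid S\text{ not hit}\}.$$
The last factor equals $1-(1-Q)e^{\nu(S)}$, which is at most $Q-(1-Q)\nu(S)$. Divide by $Q$:
$$\operatorname{Prob}\{t\text{ not hit}\mid F\}\le e^{-\nu(t)}\Bigl(1-\frac{1-Q}R\Bigr)\le e^{-\nu(t)-(1-Q)/R}.$$
Now apply (1). ∎

### C. Cutting a route into short pieces

Let $e_1,\dots,e_r$ be the labeled edges on the route of $x$, with labels $t_1,\dots,t_r$. Note that $r\le D$. Add a virtual edge $e_0$ that enters the root and is used by everyone. Add a virtual edge $e_{r+1}$ that leaves $o_x$ and is used only by $x$. We count the declaration of $x$ as a lookup of $e_{r+1}$.

Put $s:=\lceil n^{-\delta}/\lambda\rceil$, which tends to infinity. If fewer than $s$ routes use an edge, their persons form one *group*. Otherwise, split these persons into groups of sizes between $s$ and $2s$. Each group has load at most $4n^{-\delta}$, and each person is in at most $D+2$ groups.

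Let $S_i$ be the group of $e_i$ that contains $x$. If $S_i$ is hit, then both ends of $e_i$ are reached. Also, $S_i\subseteq t_i$ for $1\le i\le r$.

Let $a$ be the last index with $|S_a|\ge s$, and let $b$ be the last index with $|S_b|\ge2$. Then $0\le a\le b\le r$. For $i>a$, the group $S_i$ contains every user of $e_i$. All of this notation depends on $x$.

Declare $a$ to be a *restart*. Going through $i=a+1,\dots,b$, declare $i$ to be a restart if
$$\ell(t_{h+1})+\dots+\ell(t_i)>\delta\ln n,$$
where $h$ is the last restart before $i$. Define increasing events $E_a,\dots,E_b$ and $F_{a+1},\dots,F_{b+1}$ by
$$F_i:=E_{i-1}\cup\{S_i\text{ is hit}\},\qquad E_i:=\begin{cases}\{S_i\text{ is hit}\}&\text{if $i$ is a restart},\\ F_i\cap\{t_i\text{ is hit}\}&\text{otherwise}.\end{cases}$$
By induction, $E_i$ implies that the head of $e_i$ is reached, and $F_i$ implies that $e_i$ is looked up.

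With $h$ the last restart before $i$, the recursion unrolls to
$$F_i=\bigcup_{j=h}^{i}\{S_j\text{ and }t_{j+1},\dots,t_{i-1}\text{ are all hit}\}.\tag{2}$$
So $\operatorname{Prob}(F_i)\le4(D+2)n^{-\delta}=o(1)$. The tests in (2) have total price at most $\delta\ln n$, so Harris's inequality gives
$$\operatorname{Prob}(F_i)\ge\tfrac12\,n^{-\delta}\,\nu(S_j)\qquad\text{for }h\le j\le i.\tag{3}$$

Finally, put
$$R_i:=\frac{\operatorname{Prob}(F_i)}{\nu(S_i)},\qquad W:=\frac Tk\ln n=n^{o(1)}.$$

### D. Time-limit analysis: how large can the ratios be?

**Lemma 5.** For large $n$,
$$\lambda\sum_{x\in V}\sum_{i=a+1}^{b+1}\min(R_i,W)\le T+k.$$

*Proof.* The left side is the mean of
$$X:=\sum_{x}\sum_{i=a+1}^{b+1}w_{x,i}\,\mathbf 1[F_i],\qquad w_{x,i}:=\frac{\lambda\min(R_i,W)}{\operatorname{Prob}(F_i)}.$$
Since $w_{x,i}\le1/|S_i|$, the users of an edge contribute at most $1$ in total, and only when that edge is looked up. Thus $X\le T$ with probability bounded away from zero. By Chebyshev's inequality, it suffices to show that $\operatorname{Var}X=o(k^2)$.

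Let $\Delta_z$ be the increase in $X$ when person $z$ is switched from healthy to infected. The Efron–Stein inequality [13] gives
$$\operatorname{Var}X\le\lambda\sum_z\mathbf E\,\Delta_z^2.$$

By (2), the switch can change $F_i$ in only two ways. Either $z$ belongs to one of $S_h,\dots,S_i$, or $z$ shares a test with $x$ and one of these groups is hit. For each of these groups $S_j$, inequality (3) gives $w_{x,i}\le2Wn^\delta/|S_j|$.

Each $x$ has at most $D+1$ indices $i$, and $x$ belongs to all of its own groups. With $S$ ranging over groups, it follows that
$$\Delta_z\le2Wn^\delta(D+1)\Bigl(\sum_{S\ni z}1+\sum_{t\ni z}Z_t\Bigr),\qquad Z_t:=\sum_{z'\text{ infected}}\ \sum_{S\ni z'}\frac{|S\cap t|}{|S|}.$$
The first sum in parentheses is at most $D+2$, and the second has at most $D$ terms.

Each $Z_t$ is a sum of independent variables with values in $[0,D+2]$. Its mean is at most
$$\lambda\sum_S|S\cap t|\le(D+2)\,\nu(t)\le(D+2)\ln^2n.$$
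Hence $\mathbf E Z_t^2\le n^{o(1)}$ and $\mathbf E\Delta_z^2\le n^{2\delta+o(1)}$. Because $2\delta<\theta$, we get $\operatorname{Var}X\le kn^{2\delta+o(1)}=o(k^2)$. ∎

### E. Wrong-answer analysis: how much must be left for the end?

After $e_b$, person $x$ travels alone. The remaining tests must clear $x$ when another member of $S_b$ is infected.

**Lemma 6.** For large $n$, all but at most $n/\ln n$ persons in $V$ satisfy
$$\sum_{i=b+1}^r\ell(t_i)\ge(\theta-\phi-\delta)\ln n.$$

*Proof.* Suppose that, for infinitely many $n$, more than $n/\ln n$ persons violate the inequality. Set aside those who lie in a test with fewer than $2D$ members. There are at most $2Dm=o(n/\ln n)$ of them.

Order each group cyclically. Let the *partner* of $x$ be its successor in $S_b$, which differs from $x$. Nobody is the partner of more than $D+2$ persons. So there is a set $B$ of $n^{1-o(1)}$ remaining violators whose partners are distinct.

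Draw an additional independent sample of infected persons, called *seeds*, at rate $\rho:=\lambda n^{-\delta/2}$. Call $x\in B$ a *suspect* if its partner is a seed. Members of $B$ become suspects independently.

For a suspect $x$, call a person $z\ne x$ *spoiled* if $z$ is a suspect or shares a test with a suspect other than $x$. Given that $x$ is a suspect, each $z$ is spoiled with probability at most
$$\rho\bigl(1+D(n/k)\ln^2n\bigr)=n^{-\delta/2+o(1)}.$$

Call a suspect *clean* if it is not a seed and at most a $1/(2D)$ fraction of each of its tests is spoiled. By Markov's inequality, a suspect is clean with probability $1-o(1)$. So with probability $1-o(1)$, there are at least $\rho|B|/2=n^{\theta-\delta/2-o(1)}$ clean suspects.

Condition on the seeds and draw the main sample. For a clean $x$, consider the event that $x$ stays healthy and each of $t_{b+1},\dots,t_r$ contains an infected, unspoiled person other than $x$. This event makes $x$ a false positive. For different clean suspects, these events depend on disjoint sets of persons, so they are independent.

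Each relevant test keeps at least a $1-1/D$ fraction of its load. By the concavity of $1-e^{-v}$, it keeps at least that fraction of its probability of being hit. Harris's inequality now bounds the probability of each event from below by
$$e^{-\lambda}\Bigl(1-\frac1D\Bigr)^{D}\prod_{i=b+1}^re^{-\ell(t_i)}\ge\tfrac14\,n^{-\theta+\phi+\delta}.$$
So with probability $1-o(1)$, there are at least $n^{\phi+\delta/2-o(1)}$ false positives. This contradicts Section IV-A. ∎

### F. Section wrap up

Divide the tests between the two parts of the routes:
$$m_1:=\lambda\sum_{x\in V}\sum_{i=1}^{b}\frac1{\nu(t_i)},\qquad m_2:=\lambda\sum_{x\in V}\sum_{i=b+1}^{r}\frac1{\nu(t_i)}.$$
The labels on a route are distinct, so a test $t$ contributes at most $\lambda|t|/\nu(t)=1$ in total. Thus $m_1+m_2\le m$. Lemma 6 and (1) give
$$\ln(2)^2\,m_2\ge(1-\delta)(\theta-\phi-\delta-o(1))\,k\ln n.\tag{4}$$

Call $x$ *typical* if $R_i\le W$ for all $a<i\le b+1$. By Lemma 5, only $O(n/\ln n)$ persons are not typical. For a typical $x$,
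$$\operatorname{Prob}(E_a)\ge\tfrac12n^{-\delta},\qquad\operatorname{Prob}(E_b)\le\operatorname{Prob}(F_{b+1})=R_{b+1}\lambda\le W\lambda.$$
So $\ln\operatorname{Prob}(E_i)$ drops by at least $(1-\theta-\delta-o(1))\ln n$ as $i$ goes from $a$ to $b$.

We now bound each step of this drop, using $E_{i-1}\subseteq F_i$. Write $u\parallel v:=(1/u+1/v)^{-1}$.

- If $i$ is not a restart, Lemma 4 bounds the step by $(1+o(1))\ln(2)^2\bigl(\nu(t_i)^{-1}\parallel R_i\bigr)$.
- If $i>a$ is a restart, the step is at most $\ln(2R_i)\le\ln(2W)$. There are at most $\sum_{i\le b}\ell(t_i)/(\delta\ln n)$ such restarts.

Sum over the typical $x$ and multiply by $\lambda$. By (1), the restarts contribute at most
$$\frac{\ln(2W)}{\delta\ln n}\,\ln(2)^2m=o(k\ln n).$$
The operation $\parallel$ is increasing and superadditive, because $u\parallel v=\min_\alpha\bigl(\alpha^2u+(1-\alpha)^2v\bigr)$. Lemma 5 therefore yields
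$$(1-\delta)(1-\theta-\delta-o(1))\,k\ln n\le\ln(2)^2\bigl(m_1\parallel(T+k)\bigr).\tag{5}$$

Insert $m_1\le m-m_2$ and (4) into (5). Divide by $k\ln n$, let $n\to\infty$, and then let $\delta\to0$.

In case (a), the bound $u\parallel v\le u$ gives $c_1\le c_1+g$. In case (b), we get $c_1\le(c_1+g)\parallel\tau$, which forces $g>0$ and $\tau\ge c_1+c_1^2/g$. This proves Theorem 2. ∎

## V. Our Change to Prove Theorem 3

A certificate is a tree rather than a path, so we replace the running probability by a potential. In this section, $\nu(A):=k|A|/n$. Put $\gamma:=4\varepsilon\le1/6$ and
$$\Psi(u):=\ln(1/u)-\gamma(1-u).$$
On $(0,1]$ we have $\Psi'(u)\le-1/(2u)$. The *potential* of a gate or a test is $\Psi$ of the probability that it fires.

### A. Gates

An OR gate fires at least as often as any of its inputs, so its potential is at most theirs.

Consider an AND gate that belongs to some certificate. Let it fire with probability $P$, and let its inputs fire with probabilities $P_1$ and $P_2$. Let $S$ be the set of persons whose certificates contain the gate. Put
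$$R:=P/\nu(S),\qquad\beta:=(1-P_1)(1-P_2).$$

Both inputs fire when $S$ is hit. Apply Harris's inequality conditionally on $S$ not being hit. It shows that neither input fires with probability at least $e^{\nu(S)}\beta$. Two events have the same covariance as their complements, so
$$P-P_1P_2\ge\nu(S)\,\beta.$$
Combine this with the identity $\Psi(P_1P_2)=\Psi(P_1)+\Psi(P_2)+\gamma\beta$ and the bound on $\Psi'$:
$$\Psi(P)-\Psi(P_1)-\Psi(P_2)\le\beta\Bigl(\gamma-\frac1{2R}\Bigr)\le\frac{\gamma^2R}2.\tag{6}$$

### B. Tests

A test of load $v>0$ satisfies
$$v\,\Psi(1-e^{-v})=-v\ln(1-e^{-v})-\gamma ve^{-v}\le\ln(2)^2-\frac\gamma4.\tag{7}$$
For $v\in[0.36,2]$, this follows from (1) and $ve^{-v}\ge1/4$. Outside that interval, the monotonicity noted before (1) gives $-v\ln(1-e^{-v})\le0.431<\ln(2)^2-1/24$.

### C. Section wrap up

Apply (6) and (7) throughout the certificate of each person, sum over the persons, and multiply by $k/n$. Each test contributes at most $\ln(2)^2-\gamma/4$. Each AND gate contributes at most $\gamma^2\nu(S)R/2=\gamma^2P/2$.

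The outputs fire with average probability $L/n$, so Jensen's inequality gives
$$k\bigl(\ln(n/L)-1\bigr)\le\Bigl(\ln(2)^2-\frac\gamma4\Bigr)m+\frac{\gamma^2T}2.$$
By hypothesis, the left side is at least $(1-\varepsilon)\ln(2)^2m$. Since $\gamma=4\varepsilon$ and $\ln(2)^2<1/2$, we obtain $\varepsilon m/2\le8\varepsilon^2T$. This proves Theorem 3. ∎

## References

[1] H.-P. Wang, R. Gabrys, and V. Guruswami, "Quickly-decodable group testing with fewer tests: Price–Scarlett and Cheraghchi–Nakos's nonadaptive splitting with explicit scalars," arXiv:2405.16370, 2024.

[2] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," in *FOCS*, 2020.

[3] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," in *APPROX/RANDOM*, 2020.

[4] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, vol. 15, 2019.

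[5] O. Johnson, M. Aldridge, and J. Scarlett, "Performance of group testing algorithms with near-constant tests per item," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, vol. 30, 2021.

[7] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:0706.3104.

[8] W. H. Bay, J. Scarlett, and E. Price, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," *Inf. Inference*, vol. 11, 2022.

[9] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[10] E. Arıkan, "An upper bound on the cutoff rate of sequential decoding," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[11] H. Q. Ngo, E. Porat, and A. Rudra, "Efficiently decodable error-correcting list disjunct matrices and applications," in *ICALP*, 2011.

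[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
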